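# Tolerant Solutions in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the errors in the data of a linear program may be, and which of its optimal solutions withstands the largest errors. Every coefficient, including those of the matrix, may vary independently within a multiple of a prescribed weight. For any solvable system of linear equations and inequalities with $k$ inexact equations, we show that an auxiliary linear system determines the largest admissible error within the factor $4k+1$. No regularity is assumed. The bound also holds when the rows are disclosed and the variables are fixed in any number of stages, provided that no row involves a variable of a later stage. For a finite dual pair with rational data, we obtain in polynomial time an optimal solution whose tolerance is within a factor $O(k)$ of the best possible. Here, $k$ counts the saturated constraints, and the tolerance is the largest error under which the solution can be adjusted to an optimal one saturating the same constraints. Unless P = NP, no polynomial-time algorithm approximates the best tolerance within $k^{1-\delta}$ for any $\delta>0$.

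**Key Words.** Linear programming, tolerance analysis, games against nature, adjustable robust optimization, plank theorem.

## 1. Introduction

The data of a linear program are seldom exact, and one would like to know how much error its solutions can bear. Williams (Ref. 1) and Robinson (Ref. 2) identified the problems that are stable when all the data move slightly. Wendell (Ref. 3) computed the percentage by which right-hand sides and costs may move before the optimal basis changes. Fiestras-Janeiro, García-Jurado, and Puerto (Ref. 4) proposed to choose among alternative optima by their robustness. Their proper solutions, obtained from the proper equilibria of a matrix game, saturate as few constraints as possible, and so resist changes in the right-hand sides of the remaining ones.

Much less is known when the matrix is inexact and each datum has its own precision, as with percentage errors. The normwise distance to infeasibility of Renegar (Ref. 5) ignores this structure, and it vanishes for most of the NETLIB problems as originally posed (Ref. 6). Peña (Ref. 7) and Lewis (Ref. 8) characterized structured distances by nonconvex formulas. Systems of inequalities alone are tractable (Ref. 9), but the problem is NP-hard once there are inexact equations (Ref. 10). For square systems of equations, Rump (Ref. 11) settled a conjecture of Demmel and Higham by estimating the largest admissible error within a factor proportional to the dimension.

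The same difficulty appears in adjustable robust optimization (Ref. 12), under the name of uncertain recourse. Guarantees relative to arbitrary decision rules are known for two-stage covering problems with an exact recourse matrix (Ref. 13) and for two-stage packing problems with nonnegative data (Ref. 14). To our knowledge, none is available for general linear systems with an inexact matrix.

Here, we give such a guarantee and show that its order is essentially the best possible. We regard an inexact system as a game between a planner, who chooses the variables, and nature, who chooses the errors. Suppose that the planner can cope with errors of size $(4k+1)\epsilon$ by any strategy at all, where $k$ is the number of inexact equations. Our main theorem says that he can then cope with errors of size $\epsilon$ by a rule that is found by linear programming. The factor does not depend on the numbers of variables, inequalities, or stages, or on the conditioning of the data.

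The rule itself is of a familiar kind. It treats the effect of matrix errors as a right-hand-side disturbance of adjustable size, as is done in robust control (Ref. 15). Our contribution is the converse, which rests on Ball's plank theorem (Ref. 16). That theorem was applied to Rump's problem for square matrices by Zhang (Ref. 17). Our hardness results are related in spirit to those of Toker and Fu for the real structured singular value (see Ref. 18).

Section 2 defines the game and collects the tools. Section 3 proves the main theorem. Section 4 applies it to the choice among alternative optima and shows that neither the factor nor the assumptions can be substantially improved. The appendices contain the procedure and a worked example.

## 2. Inexact Linear Systems and Games

We write $x=(x_0,x_1,\dots,x_n)$ with $x_0=1$, so that column $0$ carries the constant terms. Absolute values of vectors and inequalities between vectors are taken coordinatewise. An inexact system $S$ has finitely many rows, numbered from 1,

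$$a_i^tx=0\quad(i\in E),\qquad a_i^tx\le 0\quad(i\in F),\tag{1}$$

where the inequalities indexed by a given subset $F'\subseteq F$ are strict. We assume that (1) is solvable.

Each row has a vector of weights $w_i\ge0$. An error of size $\epsilon$ in row $i$ is a vector $e_i$ with $|e_i|\le\epsilon w_i$; it replaces $a_i$ by $a_i+e_i$. The choice $w_i=|a_i|$ gives percentage errors. A row with $w_i=0$, such as a sign constraint, is called exact. We denote by $Q\subseteq E$ the set of inexact equations, and put $k=|Q|$.

Each variable has a stage $d_j\in\{0,\dots,T\}$, with $d_0=0$, and each row has a stage $s_i\in\{1,\dots,T\}$. No row involves a later variable:

$$a_{ij}=w_{ij}=0,\quad\text{whenever } d_j>s_i.\tag{2}$$

We write $Q_s=\{i\in Q\mid s_i=s\}$.

The game $\Gamma(\epsilon)$ is played with perfect information. The planner first fixes the variables of stage 0. Then, for $s=1,\dots,T$, nature announces errors of size $\epsilon$ in the rows of stage $s$, and the planner fixes the variables of stage $s$. The planner wins if the resulting $x$ satisfies all the perturbed rows.

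**Definition 2.1.** The tolerance $\tau(S)$ is the supremum of the numbers $\epsilon\ge0$ for which the planner has a winning strategy in $\Gamma(\epsilon)$.

If $T=1$ and $x_1,\dots,x_n$ have stage 1, then $\tau(S)$ is the weighted distance from $S$ to an unsolvable system. Variables of stage 0 represent decisions that cannot be revised once the errors are known.

We use two known results. The first is a form of the Motzkin transposition theorem (Ref. 19, Section 7.8).

**Theorem 2.1.** Let $C$ be a polyhedral cone. Suppose that no $z\in C$ satisfies $Lz=0$, $Mz\le0$, and $Nz<0$, where $N$ has at least one row. Then, there are vectors $u$, $u'\ge0$, and $u''\ge0$, with $u''\ne0$, such that

$$u^tLz+u'^tMz+u''^tNz\ge0,\quad\text{for all } z\in C.$$

The second is the plank theorem of Ball (Ref. 16).

**Theorem 2.2.** Let $\phi_1,\dots,\phi_r$ be functionals of norm one on a finite-dimensional real normed space. Let $m_1,\dots,m_r$ be real numbers, and let $\omega_1,\dots,\omega_r$ be positive numbers with sum at most one. Then, some $z$ in the closed unit ball satisfies $|\phi_i(z)-m_i|\ge\omega_i$ for all $i$.

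We need a version in which the point can be replaced by its negative.

**Lemma 2.1.** Let $Y$ be a real $q\times q$ matrix, and let $r\in\mathbb R^q$. There is $\lambda\in\mathbb R^q$ with $\|\lambda\|_1\le2q$ such that, for all $i$ and both signs,

$$|r_i\pm(Y\lambda)_i|\ge|Y_{ii}|.$$

**Proof.** Zero rows of $Y$ impose no condition. For each nonzero row $Y_i$, the functional $Y_i/\|Y_i\|_\infty$ has norm one on $(\mathbb R^q,\|\cdot\|_1)$. Use it twice in Theorem 2.2, with the centers $\pm r_i/(2q\|Y_i\|_\infty)$ and with $\omega=1/(2q)$. If $z$ is the point obtained, then $\lambda=2qz$ satisfies

$$|r_i\pm(Y\lambda)_i|\ge\|Y_i\|_\infty\ge|Y_{ii}|.\qquad\square$$

## 3. Certificates of Tolerance

The object defined next consists of a solution $x^0$, a correction $x^l$ for each inexact equation, and a bound $\beta_i$ on the disturbance of each row.

**Definition 3.1.** An $\epsilon$-certificate of $S$ consists of vectors $x^0$ and $x^l$, $l\in Q$, in $\mathbb R^{n+1}$, with $x^0_0=1$, and of numbers $\beta_i$, such that

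$$x^l_j=0,\qquad l\in Q,\ d_j<s_l,\tag{3}$$

$$\beta_i\ge\epsilon\,w_i^t\Big(|x^0|+\sum_{l\in Q}|x^l|\Big),\qquad i\in E\cup F,\tag{4}$$

$$a_i^tx^0=0,\qquad a_i^tx^l=\begin{cases}\beta_i,&l=i,\\0,&l\ne i,\end{cases}\qquad i\in E,\ l\in Q,\tag{5}$$

$$a_i^tx^0+\sum_{l\in Q}|a_i^tx^l|+\beta_i\le0,\qquad i\in F,\tag{6}$$

where (6) is strict for $i\in F'$. We denote by $\sigma(S)$ the supremum of the numbers $\epsilon$ for which an $\epsilon$-certificate exists.

For fixed $\epsilon$, auxiliary variables for the absolute values turn (3)–(6) into a linear system of polynomial size. A certificate remains valid when $\epsilon$ is decreased. Given a certificate, we put

$$x(u)=x^0+\sum_{l\in Q}u_lx^l,\qquad u\in[-1,1]^Q.$$

**Theorem 3.1.** If $S$ has an $\epsilon$-certificate, then the planner has a winning strategy in $\Gamma(\epsilon)$ whose outcomes have the form $x(u)$. If the errors have size $\epsilon'<\epsilon$, then the outcome is a rational function of the errors and satisfies

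$$|x-x^0|\le(\epsilon'/\epsilon)\sum_{l\in Q}|x^l|.$$

**Proof.** By (4), we have $|e_i^tx(u)|\le\beta_i$ for every row and every $u$ in the cube. By (3), the coordinates of $x(u)$ of stage at most $s$ depend only on the $u_l$ with $s_l\le s$.

At stage 0, the planner follows $x^0$. At stage $s$, he keeps the earlier $u_l$ and chooses $u_i\in[-1,1]$, $i\in Q_s$, so that

$$\beta_iu_i+e_i^tx(u)=0,\qquad i\in Q_s.\tag{7}$$

By (2), these equations contain no later $u_l$. If $\beta_i=0$, then equation $i$ holds automatically, and he takes $u_i=0$. On the other coordinates, the map $u_i\mapsto-e_i^tx(u)/\beta_i$ sends the cube into itself, so it has a fixed point. He then plays the coordinates of $x(u)$ of stage $s$. The final vector satisfies the perturbed equations by (5) and (7), and the perturbed inequalities by (6).

If the errors have size $\epsilon'<\epsilon$, then (4) shows that this affine map is a contraction in the maximum norm, with values bounded by $\epsilon'/\epsilon$. Its fixed point therefore solves a nonsingular linear system, and the last assertions follow. $\square$

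When there is no certificate, duality supplies the material from which nature builds her strategy. We may assume that $S$ contains the exact row $-x_0<0$, since adding it affects neither the game nor the existence of a certificate.

**Lemma 3.1.** Suppose that $S$ has no $\epsilon$-certificate. Then, there are numbers $p_i\ge0$, numbers $y^l_i$, and vectors $f^l_i\in\mathbb R^{n+1}$, for $i\in E\cup F$ and $l\in\{0\}\cup Q$, with the following properties:

(i) $y^0_i=p_i\ge|y^l_i|$ for $i\in F$ and $l\in Q$, and $p_i>0$ for some $i\in F'$;

(ii) $p_i=|y^i_i|$ for $i\in Q$, and $p_i=0$ for $i\in E\setminus Q$;

(iii) $|f^l_i|\le\epsilon p_iw_i$ for all $i$ and $l$;

(iv) $y^l_i=0$ and $f^l_i=0$ whenever $l\in Q$ and $s_i<s_l$;

(v) the vectors $h^l=\sum_i(y^l_ia_i+f^l_i)$ satisfy $h^0=0$, and $h^l_j=0$ whenever $l\in Q$ and $d_j\ge s_l$.

**Proof.** Conditions (3)–(6) are homogeneous, and the row $-x_0<0$ forces $x^0_0>0$. Hence, they have no solution even without the normalization $x_0^0=1$.

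In (6), replace $|a_i^tx^l|$ by a new variable $z_{il}$. Apply Theorem 2.1 to (5) and (6), on the cone defined by (3), (4), and $z_{il}\ge|a_i^tx^l|$. We obtain multipliers $y^0_i$ and $y^l_i$ for (5), and multipliers $y^0_i\ge0$ for (6), with $y^0_i>0$ for some $i\in F'$. Put $p_i=y^0_i$ on $F$, $p_i=-y^i_i$ on $Q$, and $p_i=0$ on $E\setminus Q$. Then,

$$\sum_iy^0_ia_i^tx^0+\sum_{l\in Q}\Big[\sum_{i\in E}y^l_ia_i^tx^l+\sum_{i\in F}p_i|a_i^tx^l|\Big]+\sum_ip_i\beta_i\ge0\tag{8}$$

whenever (3) and (4) hold. Taking all the vectors equal to zero and $\beta$ equal to a unit vector shows that $p\ge0$. This gives (ii).

Put $v=\epsilon\sum_ip_iw_i$, and from now on take equality in (4). If $x^0$ is plus or minus a unit vector and the other vectors vanish, then (8) gives

$$\Big|\sum_iy^0_ia_{ij}\Big|\le v_j,\qquad\text{for all } j.\tag{9}$$

Now, fix $l\in Q$, and let $V_l$ be the subspace of vectors supported on $\{j\mid d_j\ge s_l\}$. If only $x^l=x\in V_l$ is nonzero, then (8) reads

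$$\sum_{i\in E}y^l_ia_i^tx+\sum_{i\in F}p_i|a_i^tx|+v^t|x|\ge0.$$

The left-hand side is the support function of the polytope

$$\Big\{\sum_{i\in E}y^l_ia_i+\sum_{i\in F}\alpha_ia_i+g\ \Big|\ |\alpha_i|\le p_i,\ |g|\le v\Big\}.$$

Since it is nonnegative on $V_l$, the projection of this polytope onto $V_l$ contains the origin. Thus, we can choose numbers $y^l_i\in[-p_i,p_i]$, $i\in F$, so that

$$\Big|\sum_iy^l_ia_{ij}\Big|\le v_j,\qquad\text{whenever } d_j\ge s_l.\tag{10}$$

By (2), the rows with $s_i<s_l$ contribute nothing to (10), so we reset $y^l_i=0$ for them. This does not change $y^l_l$, and (i) holds.

Finally, if the pair $(l,j)$ is covered by (9) or (10) and $v_j>0$, put

$$f^l_{ij}=-\frac{\epsilon p_iw_{ij}}{v_j}\sum_{i'}y^l_{i'}a_{i'j}.$$

Otherwise, put $f^l_{ij}=0$. Properties (iii) and (v) follow from (9), (10), and the definition of $v$. If $s_i<s_l$ and $d_j\ge s_l$, then $w_{ij}=0$ by (2), which completes (iv). $\square$

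We can now prove the main theorem.

**Theorem 3.2.** Let $S$ be an inexact system with $k$ inexact equations. If $S$ has no $\epsilon$-certificate, then nature has a winning strategy in $\Gamma((4k+1)\epsilon)$. Consequently,

$$\sigma(S)\le\tau(S)\le(4k+1)\,\sigma(S).$$

**Proof.** Take the objects of Lemma 3.1. Nature chooses numbers $\lambda_l$, $l\in Q$, in the course of play, fixing those indexed by $Q_s$ at stage $s$. Define

$$y_i=y^0_i+\sum_{l\in Q}\lambda_ly^l_i,\qquad f_i=f^0_i+\sum_{l\in Q}\lambda_lf^l_i.$$

By (iv), $y_i$ and $f_i$ depend only on the choices made up to stage $s_i$.

At a stage $s$ with $Q_s\ne\emptyset$, she applies Lemma 2.1 to the matrix $(y^l_i)_{i,l\in Q_s}$ and the vector with coordinates

$$r_i=(2k+1)\Big(y^0_i+\sum_{s_l<s}\lambda_ly^l_i\Big),\qquad i\in Q_s,$$

and divides the result by $2k+1$. By (ii), this gives $(\lambda_l)_{l\in Q_s}$ with

$$\sum_{l\in Q_s}|\lambda_l|\le\frac{2|Q_s|}{2k+1},\qquad|y_i|\ge\frac{p_i}{2k+1}\quad(i\in Q_s).\tag{11}$$

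Moreover, (11) remains true if $(\lambda_l)_{l\in Q_s}$ is replaced by its negative. By (v), the numbers $(h^l)^tx$, $l\in Q_s$, involve only variables that the planner has already fixed. Nature can therefore choose the sign so that

$$\sum_{l\in Q_s}\lambda_l(h^l)^tx\ge0.\tag{12}$$

Summing (11) over the stages gives $\|\lambda\|_1\le2k/(2k+1)$. Hence, (i) and (iii) yield

$$y_i\ge\frac{p_i}{2k+1}\quad(i\in F),\qquad|f_i|\le\frac{4k+1}{2k+1}\,\epsilon p_iw_i\quad(i\in E\cup F).\tag{13}$$

For each row of the current stage, nature announces $e_i=f_i/y_i$ if $p_i>0$, and $e_i=0$ otherwise. By (ii), (11), and (13), these errors are well defined and have size $(4k+1)\epsilon$. Since $f_i=0$ when $p_i=0$, we have $y_ie_i=f_i$ for every row.

Let $x$ be the outcome of the play. By (v) and (12),

$$\sum_iy_i(a_i+e_i)^tx=\sum_{l\in Q}\lambda_l(h^l)^tx\ge0.$$

By (i) and (13), the multiplier $y_i$ is nonnegative for every inequality and positive for some strict one. If $x$ satisfied all the perturbed rows, the left-hand side would be negative. So, nature wins. The displayed bounds follow from this and from Theorem 3.1. $\square$

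For $k=0$, the theorem is exact; with one stage, it then recovers the result of Ref. 9. For a nonsingular square system $Ax=0$ with one stage, weight matrix $W$, and unit weights on the right-hand side, $\tau$ is the componentwise distance to singularity. In that case, (4) reads $\beta\ge\epsilon(W|A^{-1}|\,|\beta|+\mathbf 1)$. Thus, $1/\sigma$ is the spectral radius of $W|A^{-1}|$, and we recover an estimate of the type proved in Ref. 11.

The next example shows that $4k+1$ cannot be replaced by any number below $k+1$. We do not know the best constant.

**Example 3.1.** Let $k\ge2$. Consider the one-stage system

$$x_j-x_{j-1}=0\quad(j=2,\dots,k),\qquad x_1+x_k=1,\qquad x_1,\dots,x_k\ge0,$$

with percentage errors in the equations. It stays solvable as long as no coefficient vanishes or changes sign, so $\tau=1$. In a certificate, $x^0_j=1/2$ for $j\ge1$. Hence, $\beta_l\ge\epsilon$ for the first $k-1$ equations, and $\beta_l\ge2\epsilon$ for the last one. Also, (5) gives $|x^l_1|=\beta_l/2$. Condition (6) for the row $-x_1\le0$ then yields $\sigma\le1/(k+1)$.

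Theorem 3.2 also bounds worst-case costs. Add to $S$ the exact row $c^tx\le\zeta$, at stage $T$. Let $v(\epsilon)$ be the infimum of the $\zeta$ for which the planner wins $\Gamma(\epsilon)$, and let $\bar v(\epsilon)$ be the infimum of those for which there is an $\epsilon$-certificate. Since $\zeta$ enters (6) linearly, $\bar v(\epsilon)$ is found by linear programming.

**Corollary 3.1.** For every $\epsilon\ge0$, we have $v(\epsilon)\le\bar v(\epsilon)\le v((4k+1)\epsilon)$.

**Proof.** Apply Theorems 3.1 and 3.2 for each $\zeta$ that leaves (1) solvable. $\square$

Since the factor does not count inequalities, it extends to convex constraints.

**Corollary 3.2.** Suppose that $S$ has no strict rows, and let $K$ be a compact convex set. If the planner can win $\Gamma((4k+1)\epsilon)$ with outcomes in $K$, then there is an $\epsilon$-certificate with $x(u)\in K$ for all $u\in[-1,1]^Q$.

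**Proof.** Write $K$ as the intersection of a decreasing sequence of polytopes $K_\nu$, and add the inequalities of $K_\nu$ to $S$ as exact rows of stage $T$. Theorem 3.2 gives a certificate with $x(u)\in K_\nu$ for all $u$. The vectors $x^0$ and $x^l$ are bounded independently of $\nu$. So are the numbers $\beta_i$, by (5), if we take equality in (4) for $i\notin Q$. Any limit point has the required properties. $\square$

## 4. Tolerant Solutions in Linear Programming

Consider a dual pair in canonical form,

$$\text{(P)}\quad\max\ c^tx,\quad\text{s.t. } Ax\le b,\ x\ge0,$$

$$\text{(D)}\quad\min\ b^ty,\quad\text{s.t. } A^ty\ge c,\ y\ge0,$$

where $A$ is $m\times n$. We assume that the pair is finite, that is, that both problems have optimal solutions.

Let $I$ index the constraints of $Ax\le b$ that are saturated by every optimal solution of P. Let $J$ index those of $A^ty\ge c$ that are saturated by every optimal solution of D. An optimal pair $(X,Y)$ is called least saturating if it saturates only these constraints. Such pairs exist by convexity, and the proper solutions are among them (Ref. 4, Theorem 3.4).

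Assign a nonnegative weight to each entry of $A,b,c$. Fix also limits $g\in[0,\infty]^n$ and $g'\in[0,\infty]^m$ on the adjustments that may be made to a solution.

**Definition 4.1.** The tolerance $\tau(X,Y)$ of a least-saturating pair is the supremum of the numbers $\epsilon$ with the following property. Under all errors of size $\epsilon$ in $A,b,c$, the perturbed problems have an optimal pair $(x,y)$ that saturates exactly the constraints in $I$ and $J$ and satisfies

$$|x-X|\le g,\qquad|y-Y|\le g'.$$

We denote by $\tau^*$ the supremum of $\tau(X,Y)$ over all least-saturating pairs.

Suppose that no adjustment is allowed and that only the right-hand sides of the unsaturated constraints are inexact, with unit weights. Then, $\tau(X,Y)$ is the smallest positive slack. Up to a normalizing factor, this is the first quantity that a proper solution maximizes. At the other extreme, if all the limits are infinite, then $\tau^*$ is an analogue of Wendell's tolerance that allows matrix errors and alternative optima.

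**Theorem 4.1.** Let (P, D) be a finite dual pair with rational data and weights, and with rational or infinite limits. Put $k=\max\{|I|,|J|\}$, and let $\eta>0$ be rational. One can decide in polynomial time whether $\tau^*$ is zero, infinite, or neither. In the last case, one can find in polynomial time a least-saturating pair $(X,Y)$ and a number $\epsilon$ such that

$$\epsilon\le\tau(X,Y)\le\tau^*\le(4k+1)(1+\eta)\,\epsilon.$$

**Proof.** By complementary slackness, for any data, a pair $(x,y)$ is optimal and saturates exactly $I$ and $J$ if and only if

$$(Ax)_i=b_i\ (i\in I),\quad(Ax)_i<b_i\ (i\notin I),\quad x\ge0,\quad x_j=0\ (j\notin J),\tag{14}$$

$$(A^ty)_j=c_j\ (j\in J),\quad(A^ty)_j>c_j\ (j\notin J),\quad y\ge0,\quad y_i=0\ (i\notin I).\tag{15}$$

Let $S_P$ have the variables $X$ at stage 0 and $x$ at stage 1. Its rows are an exact copy of (14) for $X$, a copy of (14) for $x$ with the given weights on $A$ and $b$, and the exact rows expressing $|x-X|\le g$. Define $S_D$ from (15) in the same way. Each system has at most $k$ inexact equations.

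Systems (14) and (15) have no variable in common. Both are solvable for all errors if and only if each is solvable for all errors, so it does not matter that $A$ occurs in both. Hence,

$$\tau^*=\min\{\tau(S_P),\tau(S_D)\}.$$

Put $\sigma^*=\min\{\sigma(S_P),\sigma(S_D)\}$. By Theorem 3.2, $\sigma^*\le\tau^*\le(4k+1)\sigma^*$. The procedure of Appendix A detects the cases $\sigma^*=0$ and $\sigma^*=\infty$. Otherwise, it finds $\epsilon$-certificates of both systems with $\sigma^*\le(1+\eta)\epsilon$. By Theorem 3.1, their coordinates of stage 0 form a pair with $\tau(X,Y)\ge\epsilon$. $\square$

We now show that no other efficient method does substantially better. We use the NP-complete problem of deciding whether a graph has a cut with at least a given number of edges (Ref. 20).

**Theorem 4.2.** Fix $\delta\in(0,1)$. It is NP-hard to approximate $\tau^*$ within the factor $(m+n)^{1-\delta}$, and hence within $k^{1-\delta}$. This holds even if the entries of $A$ lie in $\{0,1,-1\}$, all the data have percentage errors, and all the limits are infinite.

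**Proof.** Take a graph with $q$ vertices and $\mu$ edges, and an integer $K$ with $1\le K\le\mu$. Choose an integer $G$, polynomially bounded in $q$ and $\mu$, with $G^\delta>400q\mu^2$. Problem P has nonnegative variables $u_{a,0},\dots,u_{a,G}$ for each vertex $a$, and $z_{ab}$ for each edge $ab$. It maximizes $\sum_au_{a,G}$ subject to

$$u_{a,j}-u_{a,j-1}\le0\quad(j=1,\dots,G),\qquad u_{a,0}+u_{a,G}\le1,\tag{16}$$

$$\pm(u_{a,G}-u_{b,G})-z_{ab}\le0,\qquad\sum_{ab}z_{ab}\le K-1/2.\tag{17}$$

Every optimal solution has all $u_{a,j}=1/2$. Taking $z_{ab}=1/(4\mu)$ gives an optimal solution with positive coordinates and with slack in all of (17). Thus, $I$ consists of the constraints (16), and $J$ consists of all the dual constraints.

Suppose first that every cut has at most $K-1$ edges. Put $\epsilon=1/(20\mu)$ and $U=(1+\epsilon)/(1-\epsilon)$. Under errors of size $\epsilon$, the constraints (16) of a vertex become

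$$u_j\le\kappa_ju_{j-1},\qquad\alpha u_0+\alpha'u_G\le\gamma,$$

with $\kappa_j>0$ and $\alpha,\alpha',\gamma\in[1-\epsilon,1+\epsilon]$. Put $\kappa=\prod_j\kappa_j$. The point saturating these constraints is positive and maximizes $u_G$, and it has

$$u_G=\gamma\kappa/(\alpha+\alpha'\kappa)\le U.$$

Use this point for every vertex. A convex function on $[0,U]^q$ attains its maximum at a corner, so

$$\sum_{ab}|u_{a,G}-u_{b,G}|\le U(K-1).$$

The numbers

$$z_{ab}=\big(|u_{a,G}-u_{b,G}|+3\epsilon U\big)/(1-\epsilon)$$

satisfy the perturbed edge constraints strictly. The perturbed left-hand side of the last constraint is at most

$$U^2(K-1+3\epsilon\mu)=U^2(K-0.85)<(1-\epsilon)(K-1/2).$$

The inequality holds because $(1-\epsilon)/U^2\ge1-5\epsilon$ and $5\epsilon K\le1/4$. We have therefore found an optimal solution that saturates exactly $I$. Its coordinates are positive, so every dual optimal solution saturates all of $J$. Hence, $\tau^*\ge1/(20\mu)$.

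Suppose next that some cut has at least $K$ edges, and put $\epsilon=4\mu/G$. In the first family of (16), change the coefficient of $u_{a,j-1}$ to $-(1+\epsilon)$ on one side of the cut, and to $-(1-\epsilon)$ on the other. Then, $\kappa>4\mu$ on the first side and $\kappa<1/(4\mu)$ on the second. A point saturating (16) has $u_{a,G}=\kappa/(1+\kappa)$, and so

$$\sum_{ab}|u_{a,G}-u_{b,G}|\ge K\big(1-1/(2\mu)\big)\ge K-1/2.$$

It cannot satisfy (17) strictly. Hence, $\tau^*\le4\mu/G$.

The two bounds differ by the factor $G/(80\mu^2)$. Since $m+n\le5qG$, the choice of $G$ makes this factor larger than $(m+n)^{1-\delta}$. $\square$

We have assumed that the errors are independent and, in Definition 4.1, that the saturated constraints stay the same. If either assumption is dropped, no finite factor is attainable in polynomial time unless P = NP.

**Theorem 4.3.** Each of the following problems is NP-hard.

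(i) We are given a one-stage linear system in which each error parameter occurs in two coefficients. Distinguish the case in which it is solvable for all errors from the case in which arbitrarily small errors make it unsolvable.

(ii) We are given a finite dual pair with independent errors, and a variable $\xi$ of P. Distinguish the case in which P has an optimal solution with $\xi=0$ under all errors from the case in which some arbitrarily small errors force $\xi=0$ in every optimal solution while others force $\xi=1$.

**Proof.** Take a graph with $\mu\ge1$ edges and an integer $K\ge1$. In both constructions, the first case occurs if every cut has at most $K$ edges, and the second case occurs otherwise.

(i) Let $B$ be the edge-vertex incidence matrix of an orientation of the graph. With errors $\theta_0\in\mathbb R$ and $\theta\in\mathbb R^\mu$, consider the system

$$r_0=\theta_0,\quad r=\theta,\quad-z\le B^tr\le z,\quad v=\sum_az_a-Kr_0,\quad\theta_0v\le\theta^tr$$

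in the unknowns $r_0,r,z,v$. For $\theta_0\le0$, it is solved by taking $z$ large. For $\theta_0>0$, it is solvable if and only if

$$\theta_0\,\theta^tB\chi-\|\theta\|_2^2\le K\theta_0^2$$

for every vector $\chi$ of signs. The left-hand side is maximized at $\theta=\theta_0B\chi/2$, where it equals $\theta_0^2$ times the size of the cut defined by $\chi$. Since $\theta_0$ may be arbitrarily small, the claim follows.

(ii) Let D minimize $\sum_a\theta_au_a+\pi$ over nonnegative $u,z,v,\pi$, subject to

$$u_a\le1,\quad z_{ab}\ge\pm(u_a-u_b),\quad v\ge\sum_{ab}z_{ab}-K,\quad\pi\ge\theta_0v.$$

The inexact data are $\theta_0$ and the $\theta_a$, with nominal value zero and weight one. Let $\xi$ be the multiplier of the last constraint.

If every cut has at most $K$ edges, then every $u$ in the unit cube extends to a feasible point with $v=\pi=0$. Deleting the last constraint does not change the value, so P has an optimal solution with $\xi=0$.

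Otherwise, take a cut with more than $K$ edges and any $s>0$. Put $\theta_a=-s$ on one side, $\theta_a=s$ on the other, and $\theta_0=s/(2\mu)$. The function $\sum_{ab}|u_a-u_b|$ is $\mu$-Lipschitz for $\|\cdot\|_1$, so the optimal $u$ is the indicator of the first side. Hence, $\pi>0$, and complementary slackness forces $\xi=1$. If instead $\theta_0=-s$ and all $\theta_a=0$, then the point with $v=1$ and all other coordinates zero is optimal. It leaves slack in the last constraint, which forces $\xi=0$. $\square$

## 5. Appendix A: Computing a Tolerant Solution

The procedure below completes the proof of Theorem 4.1. Applied to a single rational inexact system, it approximates $\tau(S)$ within the factor $(4k+1)(1+\eta)$.

**Input and Initialization.** The input consists of (P, D), the weights, the limits, and $\eta$. Find $I$ and $J$ by maximizing each slack over the corresponding optimal set, and form $S_P$ and $S_D$. Call $\epsilon$ certified if both systems have an $\epsilon$-certificate. For rational $\epsilon$, this is tested in polynomial time by linear programming (Ref. 19).

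Write (3)–(6), for each of the two systems, as a homogeneous linear system with matrix $M_0+\epsilon M_1$, where $M_0$ and $M_1$ are integral. The minors of this matrix are integer polynomials in $\epsilon$. From the expansion of the determinant, compute a positive integer $L$, polynomially bounded in the input length, such that all their coefficients have absolute value at most $2^L$.

**Algorithmic Steps.**

Step 1. Put $\epsilon^-=2^{-L-1}$ and $\epsilon^+=2^{L+1}$.

Step 2. If $\epsilon^-$ is not certified, report $\tau^*=0$ and stop. If $\epsilon^+$ is certified, report $\tau^*=\infty$ and stop.

Step 3. While $\epsilon^+>(1+\eta)\epsilon^-$, test the midpoint of $[\epsilon^-,\epsilon^+]$. It replaces $\epsilon^-$ if it is certified, and it replaces $\epsilon^+$ otherwise.

Step 4. Return $\epsilon=\epsilon^-$ and the coordinates $X,Y$ of stage 0 of the two certificates.

To justify Step 2, note that, by the Motzkin theorem, a homogeneous system is unsolvable exactly when its rows have a linear dependence with suitable signs. By conformal decomposition, the dependence may be taken of minimal support. By the Cramer rule, the sign patterns of such dependences are determined by the signs of the minors. By the Cauchy bound, no minor that is not identically zero has a root in $(0,2^{-L-1}]$ or in $[2^{L+1},\infty)$. So, the outcome of the test is constant on each of these intervals.

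Step 3 makes $O(L+\log(1+1/\eta))$ tests, on numbers of polynomial length. Once the actual errors are known, the adjusted optimal solution is obtained from the linear equations (7).

## 6. Appendix B: Example

Consider the pair

$$\text{(P1)}\quad\max\ x_1,\quad\text{s.t. } x_1\le1,\ \ x_1-x_2\le0,\ \ x_2\le8,\ \ x\ge0,$$

$$\text{(D1)}\quad\min\ y_1+8y_3,\quad\text{s.t. } y_1+y_2\ge1,\ \ -y_2+y_3\ge0,\ \ y\ge0.$$

Here, $I=\{1\}$ and $J=\{1,2\}$. The least-saturating pairs are $X=(1,r)$ and $Y=(1,0,0)$, with $1<r<8$. Let all the data have percentage errors. Suppose that $x_2$ must be fixed in advance and that the other variables can be adjusted freely.

For $\epsilon<1$, put $U=(1+\epsilon)/(1-\epsilon)$. System $S_P$ has one inexact equation, whose correction is $(\beta_1,0)$. Condition (4) for this equation reads $1+\beta_1\ge U$. With the smallest admissible $\beta$, condition (6) becomes

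$$U^2<r,\qquad Ur<8,\qquad U\le2.$$

System $S_D$ has a certificate whenever $U\le2$. Thus, the certified values are exactly those with $\epsilon<1/3$, and the output of the procedure tends to $X=(1,4)$ as $\eta\to0$.

The conditions $U^2<r$ and $Ur<8$ are also necessary for $(1,r)$ to withstand errors of size $\epsilon$, as one sees by giving the errors their extreme values. So, the estimate is exact in this example, and $\tau^*=1/3$.

The proper solution of Ref. 4 maximizes $\min\{r-1,8-r\}/(r+3)$, and is therefore $X=(1,9/2)$. Its tolerance is $7/25$, whereas that of $X=(1,4)$ is $1/3$.

## References

1. WILLIAMS, A. C., *Marginal Values in Linear Programming*, SIAM Journal on Applied Mathematics, Vol. 11, pp. 82–94, 1963.
2. ROBINSON, S. M., *A Characterization of Stability in Linear Programming*, Operations Research, Vol. 25, pp. 435–447, 1977.
3. WENDELL, R. E., *Using Bounds on the Data in Linear Programming: The Tolerance Approach to Sensitivity Analysis*, Mathematical Programming, Vol. 29, pp. 304–322, 1984.
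4. FIESTRAS-JANEIRO, M. G., GARCÍA-JURADO, I., and PUERTO, J., *The Concept of Proper Solution in Linear Programming*, Journal of Optimization Theory and Applications, Vol. 106, pp. 511–525, 2000.
5. RENEGAR, J., *Some Perturbation Theory for Linear Programming*, Mathematical Programming, Vol. 65, pp. 73–91, 1994.
6. ORDÓÑEZ, F., and FREUND, R. M., *Computational Experience and the Explanatory Value of Condition Measures for Linear Optimization*, SIAM Journal on Optimization, Vol. 14, pp. 307–333, 2003.
7. PEÑA, J., *A Characterization of the Distance to Infeasibility under Block-Structured Perturbations*, Linear Algebra and Its Applications, Vol. 370, pp. 193–216, 2003.
8. LEWIS, A. S., *The Structured Distance to Ill-Posedness for Conic Systems*, Mathematics of Operations Research, Vol. 29, pp. 776–785, 2004.
9. ROHN, J., and KRESLOVÁ, J., *Linear Interval Inequalities*, Linear and Multilinear Algebra, Vol. 38, pp. 79–82, 1994.
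10. ROHN, J., *Linear Programming with Inexact Data Is NP-Hard*, Zeitschrift für Angewandte Mathematik und Mechanik, Vol. 78, pp. S1051–S1052, 1998.
11. RUMP, S. M., *Ill-Conditioned Matrices Are Componentwise Near to Singularity*, SIAM Review, Vol. 41, pp. 102–112, 1999.
12. BEN-TAL, A., GORYASHKO, A., GUSLITZER, E., and NEMIROVSKI, A., *Adjustable Robust Solutions of Uncertain Linear Programs*, Mathematical Programming, Vol. 99, pp. 351–376, 2004.
13. BERTSIMAS, D., and GOYAL, V., *On the Power and Limitations of Affine Policies in Two-Stage Adaptive Optimization*, Mathematical Programming, Vol. 134, pp. 491–531, 2012.
14. AWASTHI, P., GOYAL, V., and LU, B. Y., *On the Adaptivity Gap in Two-Stage Robust Linear Optimization under Uncertain Packing Constraints*, Mathematical Programming, Vol. 173, pp. 313–352, 2019.
15. CHEN, S., PRECIADO, V. M., MORARI, M., and MATNI, N., *Robust Model Predictive Control with Polytopic Model Uncertainty through System Level Synthesis*, Automatica, Vol. 162, Article 111431, 2024.
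16. BALL, K., *The Plank Problem for Symmetric Bodies*, Inventiones Mathematicae, Vol. 104, pp. 535–543, 1991.
17. ZHANG, T., preprint on Rump's 100 Euro conjecture, 2026.
18. FU, M., *The Real Structured Singular Value Is Hardly Approximable*, IEEE Transactions on Automatic Control, Vol. 42, pp. 1286–1288, 1997.
19. SCHRIJVER, A., *Theory of Linear and Integer Programming*, Wiley, Chichester, England, 1986.
20. GAREY, M. R., JOHNSON, D. S., and STOCKMEYER, L., *Some Simplified NP-Complete Graph Problems*, Theoretical Computer Science, Vol. 1, pp. 237–267, 1976.
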